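\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\usepackage[margin=1in]{geometry}
\def\R{\mathbb R}
\def\pr{{\rm pr}}
\def\trans{^{\rm T}}
\def\wh{\widehat}
\def\ii{{\rm i}}
\def\cB{{\cal B}}
\def\cC{{\cal C}}
\def\cD{{\cal D}}
\def\cK{{\cal K}}
\def\cP{{\cal P}}
\def\cS{{\cal S}}
\def\cX{{\cal X}}
\def\cZ{{\cal Z}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks

\begin{document}
\title{Distribution-free confidence sets for quantile regression with measurement errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a confidence set for a linear or nonlinear quantile regression whose covariates carry independent additive errors. The error distribution is either known, or symmetric and unknown with two replicates available. The set has no bandwidth, and the quantile restriction at one level guarantees its coverage at every sample size. We then determine how small such a set can be. For normal errors and regular models, our set, magnified by $\sqrt{\log n}$, lies asymptotically in an explicit convex set: the quantile surface is located to within $\pi/\sqrt{\log n}$ error standard deviations. No uniformly valid procedure improves on this shape at any fixed smooth distribution with polynomial tails, provided that the gradient in the error-prone covariates stays away from zero and the model is either imposed on a bounded region or linear in its parameter with bounded derivatives. The same holds for $t$ and logistic errors, at the rate $1/\log n$. When the errors are normal and the covariates fill a box, the same set attains the faster rate $\log\log n/\log n$, with a second explicit shape. That shape is optimal when the density is smooth and positive and the model is imposed on an interior region without critical points.
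\end{abstract}

\section{Introduction}
One attraction of quantile regression \citep{kb78} is how little it assumes. A single conditional quantile is modelled, and the rest of the distribution is left free. When the covariates are observed, this is enough for inference. The signs of the residuals are Bernoulli variables, and they yield confidence sets that are valid at every sample size \citep{chj09}.

Measurement error hides these signs. The available remedies include spherical symmetry of the regression and measurement errors \citep{hl00}, a linear model at all quantile levels \citep{wc09}, deconvolution of the covariate density \citep{fgs17}, and correction of a smoothed check loss \citep{wsz12}. They concern linear models, and their justification is asymptotic. \citet{lmw26} take up general nonlinear models with normal errors. They smooth the quantile score with an entire kernel and remove the error $U$ by adding an independent imaginary copy $\ii V$, the cancel variate of \citet{s89}. They state a root-$n$ normal limit as the bandwidth shrinks, and ask how other error structures might be treated. However, their variance bound applies the cancellation identity to a squared modulus, which is not analytic. For $g(x)=e^{\ii tx}$ and standard normal $U,V$, one has $E|g(x+U+\ii V)|^2=e^{2t^2}$, whereas $|g(x)|^2=1$. Two basic questions therefore remain. Is valid inference possible under the quantile restriction alone? If so, what takes the place of the efficiency bound?

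We give a confidence set with guaranteed coverage for every regression function, every distribution of the latent data and every sample size. For normal errors with covariance $\Sigma$, a smooth regression function $m(x,z,\beta)$ and a continuous positive density, the set centered at $\beta$ and magnified by $\sqrt{\log n}$ lies asymptotically in
\[
\big\{v:\ |m_\beta'(x,z)\trans v|\le \pi\,|\Sigma^{1/2}m_x'(x,z)|\ \text{ for all covariate values }(x,z)\big\},
\]
where $m_\beta'$ and $m_x'$ are the gradients in the parameter and in the error-prone covariates. Neither the quantile level nor the height of the density appears. We prove that this shape is an efficiency bound when the latent density is smooth with polynomial tails, $m_x'$ stays away from zero, and the model is either imposed on a bounded region or linear in $\beta$ with bounded derivatives. The bound holds at each such distribution, not only at a least favorable one, and it applies to every uniformly valid procedure. We also treat non-normal supersmooth errors. For normal errors and covariates in a box we obtain a faster rate, with a shape that is optimal for interior regions under similar smoothness and gradient conditions. One procedure attains all these bounds without being told which case it faces.

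Several ingredients are classical. Projecting a confidence ball for the observed distribution onto a parameter is the approach of \citet{d88} and \citet{iw22}. The one-sided approximation that we use is due to Beurling \citep{v85}, and \citet{p72} used such approximations to bound a distribution function from part of its characteristic function. Bounding the length of a uniformly valid interval at a fixed distribution follows \citet{l97}. Oscillating perturbations are standard in deconvolution \citep{ch88,f91}, as are moment matching \citep{wy20} and the gain from compact support \citep{m07}. The closest statistical results known to us concern a marginal distribution under smoothness assumptions: rates for distribution functions and quantiles \citep{hl08,dgj11,drt16}, asymptotic confidence bands \citep{akow20}, and sharp constants for supersmooth densities \citep{bt08}. In regression the alternatives must satisfy a quantile restriction at every covariate value simultaneously. Constructing them without losing the constant is the main technical step.

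\section{Methods}
\subsection{Model and Method}
Let $X\in\R^d$ be the error-prone covariate, $Z\in\R^{d_z}$ the precisely measured covariate, which may be absent, and $Y$ the response. Fix $\tau\in(0,1)$, a measurable function $m(x,z,b)$ with $b\in\cB$, and an open set $\cD\subset\R^d$. Let $\cP(b)$ be the collection of all laws $Q$ of $(X,Z,Y)$ such that
\begin{equation}\label{eq:model}
Q\{Y<m(X,Z,b)\mid X,Z\}\le\tau\le Q\{Y\le m(X,Z,b)\mid X,Z\}\quad\text{a.s. on }\{X\in\cD\}.
\end{equation}
The usual model has $\cD=\R^d$. A smaller $\cD$ restricts the parametric form to a region where it is trusted. The true law is $P\in\cP(\beta)$. We observe $n$ independent copies of $(W,Z,Y)$, where $W=X+U$ and $U$ is independent of $(X,Z,Y)$. Until Section \ref{sec:unknown}, the characteristic function $\phi(\xi)$ of $U$ is known.

For $y\in(-\infty,\infty]$, define
\[
G_Q(\xi,\zeta,y)\equiv E_Q\{I(Y\le y)e^{\ii(\xi\trans X+\zeta\trans Z)}\},\qquad
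\wh G(\xi,\zeta,y)\equiv\frac1n\sum_{i=1}^n I(Y_i\le y)e^{\ii(\xi\trans W_i+\zeta\trans Z_i)}.
\]
Then $E\wh G=\phi G_P$. Let $\Lambda$ be the product probability measure under which each coordinate of $\xi$ and $\zeta$ is standard Cauchy, while $y$ is standard Cauchy or equal to $\infty$ with probability $1/2$ each. Write $\|\cdot\|_\Lambda$ for the $L^2(\Lambda)$ norm. For $\alpha\in(0,1)$, our confidence set is
\begin{equation}\label{eq:set}
\cC_n\equiv\{b\in\cB:\ \Delta_n(b)\le(n\alpha)^{-1/2}\},\qquad
\Delta_n(b)\equiv\inf_{Q\in\cP(b)}\|\wh G-\phi G_Q\|_\Lambda .
\end{equation}
Since $\cP(b)$ is convex, $\Delta_n(b)$ is the value of a convex least squares problem. Nothing is divided by $\phi$, and no smoothing parameter is chosen. As a point estimator we take any $\wh\beta$ with $\Delta_n(\wh\beta)\le\inf_b\Delta_n(b)+n^{-1/2}$.

\subsection{Theory}
We first explain the constant $\pi$. After rescaling, Beurling's function \citep{v85} gives an entire function $\psi_+$ such that, on the real line,
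\begin{equation}\label{eq:beurling}
\psi_+(t)\ge I(t\ge0),\qquad \int\{\psi_+(t)-I(t\ge0)\}\,dt=\pi,\qquad |\psi_+'(t)|\le \frac{C}{1+t^2},
\end{equation}
and the Fourier transform of $\psi_+'$ is supported in $[-1,1]$. Put $\psi_-(t)\equiv1-\psi_+(-t)$, so that $\psi_-(t)\le I(t>0)$. For every $\omega>0$, model \eqref{eq:model} implies that on $\{X\in\cD\}$,
\[
E[\psi_-\{\omega(m-Y)\}\mid X,Z]\le\tau\le E[\psi_+\{\omega(m-Y)\}\mid X,Z].
\]
Thus a smoothed estimating equation, whose bias is unknown, is replaced by two inequalities that hold exactly. Their slack equals, to first order, the effect of moving $m$ by $\pi/\omega$. As functions of $x$ they involve local frequencies up to $\omega m_x'$, and the data reveal the frequencies at which $|\phi|$ exceeds $n^{-1/2}$. This fixes the largest usable $\omega$. The proofs show that \eqref{eq:set} exploits all these inequalities, and give conditions under which nothing more can be extracted.

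Below, $|\cdot|$ is the Euclidean norm, $\cZ$ is the support of $Z$, and $m_\beta',m_x'$ are evaluated at $b=\beta$. Each result uses only some of the following conditions.
\begin{enumerate}[label=(C\arabic*),ref=(C\arabic*)]
\item\label{c1} $\cB$ is compact, $m$ is continuous, $\beta$ is the only $b\in\cB$ with $P\in\cP(b)$, and $\phi\ne0$ almost everywhere.
\item\label{c2} Given $Z=z$, the pair $(X,Y)$ has a uniformly bounded density $f(x,y\mid z)$. For an open set $\cX$ with $P(X\in\cX)=1$, $f$ is continuous on $\cX\times\R\times\cZ$, and $f\{x,m(x,z,\beta)\mid z\}>0$ on $\cS\equiv(\cD\cap\cX)\times\cZ$.
\item\label{c3} $\beta$ is interior to $\cB$, $m$ is twice continuously differentiable, and no $v\neq0$ is orthogonal to $m_\beta'(x,z)$ for all $(x,z)\in\cS$.
\item\label{c4} $\phi$ has no zero and is infinitely differentiable outside a compact set. For some $\gamma>0$ and some norm $\|\cdot\|$ on $\R^d$, $|\phi(\xi)|=\exp[-\{1+o(1)\}\|\xi\|^\gamma/2]$ as $|\xi|\to\infty$, and each partial derivative of $\phi$, of any order, is bounded by an expression of the same form.
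\item\label{c5} $\cZ$ is compact, $|m_x'|$ is bounded away from zero on $\cD\times\cZ$, and one of the following holds.
(a) $\cD$ has compact closure in $\cX$, and $m$ is twice continuously differentiable for $x$ in a neighborhood of this closure.
(b) $\cD=\R^d$, $m$ is linear in $b$, and the first and second $x$-derivatives of $m_\beta'$ are bounded on $\R^d\times\cZ$.
\item\label{c6} $\cX=\R^d$, $f>0$, $\log f$ has continuous and uniformly bounded first derivatives in $(x,y)$, and $f(x,y\mid z)\le C(1+|x-x'|)^Nf(x',y\mid z)$ for some constants $C,N$ and all arguments.
\end{enumerate}

Condition \ref{c1} gives identification. Conditions \ref{c2} and \ref{c3} are the familiar positive density and rank requirements, and they allow $Z$ to be discrete, continuous or mixed. Condition \ref{c4} holds for nondegenerate normal errors with $\gamma=2$ and $\|\xi\|=(\xi\trans\Sigma\xi)^{1/2}$. It holds with $\gamma=1$ for multivariate $t_\nu$ errors with scatter $\Sigma$, where $\|\xi\|=2(\nu\xi\trans\Sigma\xi)^{1/2}$, and for independent logistic errors with scale $s$, where $\|\xi\|=2\pi s\sum_j|\xi_j|$. Conditions \ref{c5} and \ref{c6} are used only for lower bounds. Condition \ref{c6} is what we mean by a smooth density with polynomial tails. It holds, for example, when $X$ and the regression error have shifted $t$ distributions, independent of each other and of $Z$, and $m_x'$ is bounded on $\R^d\times\cZ$.

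\begin{theorem}\label{th:cover}
For every $n$, every $\beta\in\cB$ and every $P\in\cP(\beta)$, $\pr(\beta\in\cC_n)\ge1-\alpha$. Under Condition \ref{c1}, $\sup\{|b-\beta|:b\in\cC_n\cup\{\wh\beta\}\}\to0$ in probability.
\end{theorem}
See Appendix \ref{ap:cover} for the proof. The event that guarantees coverage involves neither $\tau$ nor $m$. Hence the guarantee is simultaneous over all quantile levels and all correctly specified models.

Call a sequence of confidence sets $\cC_n'$ \emph{honest} if
\[
\liminf_{n\to\infty}\ \inf_{b\in\cB}\ \inf_{Q\in\cP(b)}\pr_Q(b\in\cC_n')\ge1-\alpha .
\]
Probabilities without a subscript refer to the fixed true law $P$. We write $\cK^\eta$ for the $\eta$-neighborhood of a set $\cK$.

\begin{theorem}\label{th:main}
Assume Conditions \ref{c1}--\ref{c4}. Let $\eta\in(0,1)$, $T_n=(\log n)^{1/\gamma}$ and
\[
\cK=\big\{v:\ |m_\beta'(x,z)\trans v|\le\pi\|m_x'(x,z)\|\ \text{ for all }(x,z)\in\cS\big\}.
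\]
\begin{enumerate}[label=(\roman*)]
\item The set $\cK$ is compact and convex, and
\begin{equation}\label{eq:outer}
\pr\{T_n(\cC_n-\beta)\subset\cK^\eta,\ T_n(\wh\beta-\beta)\in\cK^\eta\}\to1 .
\end{equation}
\item If Conditions \ref{c5} and \ref{c6} also hold, then every honest sequence $\cC_n'$ satisfies
\begin{equation}\label{eq:lower}
\liminf_{n\to\infty}\ \inf_{v\in(1-\eta)\cK}\pr(\beta+v/T_n\in\cC_n')\ge1-\alpha,
\end{equation}
and the set \eqref{eq:set} satisfies
\begin{equation}\label{eq:inner}
\liminf_{n\to\infty}\pr\{(1-\eta)\cK\subset T_n(\cC_n-\beta)\subset\cK^\eta\}\ge1-\alpha.
\end{equation}
\end{enumerate}
\end{theorem}

Under the conditions of part (ii), the boundary of $\cK$ is a sharp threshold. A point outside it is rejected by $\cC_n$ with probability tending to one. A point of $(1-\eta)\cK$ is rejected by any honest procedure with limiting probability at most $\alpha$, even by a procedure designed for this particular $P$. In particular, for any vector $c$, the range of $c\trans b$ over an honest set is at least $2(1-\eta)T_n^{-1}\max_{v\in\cK}c\trans v$ with limiting probability at least $1-2\alpha$, and $\cC_n$ attains this constant.

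Some tail condition is needed in part (ii). If $X$ is bounded, the data reveal this, and $\cC_n$ benefits although the bounds are not supplied to it.

\begin{theorem}\label{th:box}
Let $U$ be normal with mean zero and nonsingular covariance. Assume Conditions \ref{c1}--\ref{c3} with a bounded box $\cX=\prod_{j=1}^d(l_j,u_j)$. Let $\eta\in(0,1)$, $T_n=\log n/\log\log n$ and
\[
\cK=\Big\{v:\ |m_\beta'(x,z)\trans v|\le\pi\sum_{j=1}^d\Big|\frac{\partial m(x,z,\beta)}{\partial x_j}\Big|\sqrt{(x_j-l_j)(u_j-x_j)}\ \text{ for all }(x,z)\in\cS\Big\}.
\]
\begin{enumerate}[label=(\roman*)]
\item Relation \eqref{eq:outer} holds.
\item Suppose also that Condition \ref{c5} holds in form (a), and that $f$ and its first derivatives in $(x,y)$ extend continuously to $\overline\cX\times\R\times\cZ$, with $f>0$ there. Then \eqref{eq:lower} and \eqref{eq:inner} hold.
\end{enumerate}
\end{theorem}
Appendix \ref{ap:outer} proves part (i) of both theorems, and Appendix \ref{ap:lower} proves part (ii). All lower bounds in this paper persist if honesty is required only over laws under which $Y$ has a positive, infinitely differentiable density given $(X,Z)$; see Lemma \ref{lem:test}. Smoothness without a known bound on the derivatives is therefore of no help.

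\subsection{When the error distribution is unknown}\label{sec:unknown}
Suppose that we observe $W_{ij}=X_i+U_{ij}$, $j=1,2$. The two errors are independent copies of a symmetric random vector with unknown distribution, and are independent of $(X_i,Z_i,Y_i)$. Let $W_i=(W_{i1}+W_{i2})/2$, and let $U$ and $\phi$ refer to its error. The half difference of the replicates is distributed as $U$. As in \citet{dhm08}, we use the differences to estimate $\phi$, by
\[
\wh\phi(\xi)\equiv n^{-1}\sum_{i=1}^n\cos\{\xi\trans(W_{i1}-W_{i2})/2\}.
\]

\begin{theorem}\label{th:unknown}
In \eqref{eq:set}, replace $\phi$ by $\wh\phi$ and the threshold by $2(n\alpha)^{-1/2}$. Then all conclusions about $\cC_n$ and $\wh\beta$ in Theorems \ref{th:cover}--\ref{th:box} remain true under the same conditions. If the errors are normal, \eqref{eq:lower} also holds, under the same conditions, for honest procedures that use both replicates and know the error covariance.
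\end{theorem}
The proof is in Appendix \ref{ap:unknown}. Where our lower bounds apply, nothing is lost to first order by not knowing that the errors are normal.

\section{Examples}
In this section $U$ is normal with mean zero and nonsingular covariance $\Sigma$, there is no $Z$, and $\beta$ is interior to a compact set $\cB$. We write $\epsilon=Y-m(X,\beta)$, and $\Sigma=\sigma^2$ when $d=1$.

\subsection*{Example 1}
Let $m=b_0+b_1\trans x$ with $\beta_1\ne0$, and let $X$ and $\epsilon$ have independent shifted $t$ distributions. For $\cD=\R^d$, Theorem \ref{th:main} shows that the optimal half-length of an honest interval for the intercept is
\[
\{1+o(1)\}\,\pi\,(\beta_1\trans\Sigma\beta_1/\log n)^{1/2}
\]
at every $\tau$, while the slope intervals have smaller order. For $d=1$ and $\cD=(-L,L)$, the optimal shape is the diamond $|v_0|+L|v_1|\le\pi\sigma|\beta_1|$.

\subsection*{Example 2}
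Let $m=b_0\exp(b_1x)$ on $\cD=(-L,L)$ with $\beta_0\beta_1\neq0$, and let $P$ satisfy Conditions \ref{c2} and \ref{c6}. The rate is $(\log n)^{-1/2}$, and the optimal shape is $|v_0/\beta_0|+L|v_1|\le\pi\sigma|\beta_1|$.

\subsection*{Example 3}
The fully normal linear model does not satisfy Condition \ref{c6}. The half-length in Example 1 remains an upper bound by Theorem \ref{th:main}(i), and its order cannot be improved.

\begin{proposition}\label{pr:normal}
Let $m=b_0+b_1\trans x$, $\beta_1\ne0$ and $\cD=\R^d$. Let $X$ and $\epsilon$ be independent and nondegenerate normal, and put $s^2={\rm var}(\epsilon\mid W,Y)$. If $|v|<\pi s$, every honest sequence contains $(\beta_0+v/\sqrt{\log n},\beta_1)$ with probability at least $1-\alpha-o(1)$.
\end{proposition}
Thus intervals of root-$n$ length are incompatible with honesty even at this distribution, when $\alpha<1/2$.

\subsection*{Example 4}
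The first two simulations of \citet{lmw26} use a straight line with a uniform covariate. With $\cD=\R$, the set $\cK$ in Theorem \ref{th:box} is then $\{0\}$, because the two endpoints determine the line. Our set attains the optimal rate in this case too.

\begin{proposition}\label{pr:edge}
Let $d=1$, $m=b_0+b_1x$, $\beta_1\ne0$ and $\cD=\R$. Suppose that $(X,Y)$ has a density that is positive and continuously differentiable on $[l,u]\times\R$ and zero elsewhere. Put $T_n=\log n/\log\log n$. There are constants $0<c<C$ such that $\cC_n\subset\{b:|b-\beta|\le CT_n^{-2}\}$ with probability tending to one, while every honest sequence contains each $b$ with $|b-\beta|\le cT_n^{-2}$ with probability at least $1-\alpha-o(1)$.
\end{proposition}
Both propositions are proved in Appendix \ref{ap:ex}.

\section{Discussion}
A restriction on one conditional quantile supports finite sample inference even when the covariates are mismeasured. The cost is a logarithmic resolution limit when the errors are supersmooth. Under the conditions of Theorems \ref{th:main}(ii) and \ref{th:box}(ii) we have found this limit exactly. It is governed by the most restrictive covariate values, through a supremum, whereas the usual information bound averages over the covariates.

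Some questions remain open. We have not determined the optimal constant for normal tails, at critical points of $m$, or when $\cD$ reaches the boundary of a bounded support. For errors such as the Laplace, Theorem \ref{th:cover} applies, but we make no optimality claim. Our results are theoretical. Evaluating $\Delta_n(b)$ is an infinite-dimensional convex problem, the threshold in \eqref{eq:set} is conservative, and logarithmic limits are approached slowly. Only the coverage guarantee is a finite sample statement. Efficient computation and non-additive errors deserve further study.

\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}
We write $T=T_n$. Positive constants $c,C$ may change from line to line and do not depend on $n$. A quantity is \emph{negligible} if it is $O(T^{-M})$ for every $M$. An affine change of each coordinate of $X$ replaces $\|\cdot\|_\Lambda$ by an equivalent norm, and the size of the constant in the threshold plays no role in the upper bounds. We therefore take a bounded box to be $(-1,1)^d$.

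\subsection{Proof of Theorem \ref{th:cover}}\label{ap:cover}
Let $R_n=\|\wh G-\phi G_P\|_\Lambda$. The summands of $\wh G$ have modulus at most one, so $ER_n^2\le1/n$. Since $\Delta_n(\beta)\le R_n$, Markov's inequality gives the coverage.

Let $B_n$ be the nonrandom set of those $b$ for which some $Q\in\cP(b)$ satisfies
\begin{equation}\label{eq:close}
\|\phi(G_Q-G_P)\|_\Lambda\le n^{-1/2}\log n .
\end{equation}
By the triangle inequality,
\begin{equation}\label{eq:Bn}
\pr(\cC_n\cup\{\wh\beta\}\subset B_n)\to1 .
\end{equation}
All upper bounds will be proved for $B_n$. For a function $g(x,z,y)$, let $\wh g(\xi,\zeta,y)$ be its Fourier transform in $(x,z)$, and define
\[
L_Q(g)\equiv E_Q\int\{I(Y\le y)-\tau\}g(X,Z,y)\,dy .
\]
If $g$ is continuous in $(x,z)$ and both $g$ and $\wh g$ are integrable, Fourier inversion gives
\begin{equation}\label{eq:inv}
L_Q(g)=(2\pi)^{-d-d_z}\int\wh g(\xi,\zeta,y)\{G_Q(\xi,\zeta,y)-\tau G_Q(\xi,\zeta,\infty)\}\,d\xi\, d\zeta\, dy .
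\end{equation}

Let $b_n\in B_n$, with corresponding laws $Q_n$, and suppose that $b_n\to b$ along a subsequence. As $\phi\ne0$ almost everywhere, $G_{Q_n}\to G_P$ boundedly in $\Lambda$-measure. By \eqref{eq:inv}, $L_{Q_n}(g)\to L_P(g)$ for every smooth compactly supported $g$. If $g\ge0$ is supported in the open set $\{x\in\cD,\ y>m(x,z,b)\}$, then $L_{Q_n}(g)\ge0$ for large $n$, so $L_P(g)\ge0$. Hence, almost surely on $\{X\in\cD\}$, $P(Y\le y\mid X,Z)\ge\tau$ for almost all $y>m(X,Z,b)$. The reverse inequality holds below $m(X,Z,b)$ in the same way. Taking one-sided limits gives $P\in\cP(b)$, so $b=\beta$. Compactness of $\cB$ yields $\sup_{b\in B_n}|b-\beta|\to0$. \qed

\subsection{Proof of Theorems \ref{th:main}(i) and \ref{th:box}(i)}\label{ap:outer}
Let $\lambda$ denote the product of standard Cauchy densities in the variables of integration. By \eqref{eq:inv} and the Cauchy--Schwarz inequality, every $Q$ satisfying \eqref{eq:close} obeys
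\begin{equation}\label{eq:cs}
|L_Q(g)-L_P(g)|\le Cn^{-1/2}\log n\,\Big(\int\frac{|\wh g|^2}{|\phi|^2\lambda}\Big)^{1/2}.
\end{equation}
Using the atom of $\Lambda$ at $y=\infty$, the same bound holds for $|E_Qg-E_Pg|$ when $g=g(x,z)$.

For normal errors, let $s^2$ be four times the largest eigenvalue of $\Sigma$, and put $h_0(x)=\exp\{-|x|^2/(2s^2)\}$.

\begin{lemma}\label{lem:poly}
Let $U$ be normal, $T=\log n/\log\log n$ and $\delta\in(0,1)$. Let $p(x)$ be a polynomial of total degree at most $(1-\delta)T$, whose absolute coefficients sum to at most $C^T$. Let $k(z,y)$ be integrable and continuous in $z$, with $\int|\wh k|^2/\lambda\le T^C$. Under \eqref{eq:close},
\[
|L_Q(ph_0k)-L_P(ph_0k)|\le n^{-\delta/2+o(1)} .
\]
The same bound holds for $|E_Q(ph_0k)-E_P(ph_0k)|$ when $k=k(z)$.
\end{lemma}
\begin{proof}
Cram\'er's bound for Hermite polynomials is $|{\rm He}_j(t)|\le1.09\sqrt{j!}\,e^{t^2/4}$. It shows that, for a multi-index $j$ of total degree $|j|$, the Fourier transform of $x^jh_0$ is bounded by $Cs^{|j|}\sqrt{j!}\,e^{-s^2|\xi|^2/4}$. Moreover $1/|\phi(\xi)|\le e^{s^2|\xi|^2/8}$, $j!\le T^{(1-\delta)T}\le n^{1-\delta}$ and $C^T=n^{o(1)}$. Now apply \eqref{eq:cs}.
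\end{proof}

We treat the two theorems together through coordinates $\theta=\theta(x)$ and a weight $h$. For Theorem \ref{th:main}, put $\theta=x$ and $h=1$. For Theorem \ref{th:box}, fix $r>1$ and put
\[
\theta_j=\arccos(x_j/r),\qquad h(x)=h_0(x)I(x\in[-r,r]^d),\qquad \|\xi\|=\textstyle\sum_j|\xi_j| .
\]

\emph{Step 1: a test function.}
Fix $(x_0,z_0)\in\cS$ such that $\liminf_{t\downarrow0}t^{-d_z}P(|Z-z_0|\le t)>0$. By the differentiation theorem for Radon measures, this holds for almost every $z_0$ under the law of $Z$, so these points are dense in $\cS$. Put $\theta_0=\theta(x_0)$. Let $\ell(\theta,z)$ be the first order Taylor polynomial of $m(\cdot,\cdot,\beta)$ at $(\theta_0,z_0)$, and let $\nu_0=\|\nabla_\theta\ell\|$. Take any $c_0>\pi\nu_0$, and then $\omega_0>\pi/c_0$ with $\omega_0\nu_0<1$. Put $\omega=\omega_0T$ and $t(\theta,z)=\ell(\theta,z)+c_0/T$.

Let $A\ge0$ be a Schwartz function with $A(0)>0$ and compactly supported Fourier transform. Let $A_1$ be smooth and compactly supported, with $0\le A_1\le1$ and $A_1=1$ near zero. Define
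\[
a(\theta,z)=A\{T^{2/3}(\theta-\theta_0)\}A_1\{T^{2/3}(z-z_0)\},\qquad
g(\theta,z,y)=a(\theta,z)\,\omega\psi_-'[\omega\{t(\theta,z)-y\}] .
\]
Integrating in $y$ gives
\begin{equation}\label{eq:score}
L_Q(hg)=E_Q\big(ha\,[\psi_-\{\omega(t-Y)\}-\tau]\big).
\end{equation}
For some $\delta>0$ and all large $n$, the Fourier transform of $g$ in $\theta$ is supported in
\begin{equation}\label{eq:band}
\|\xi\|\le\omega\nu_0+CT^{2/3}\le(1-2\delta)T .
\end{equation}
The function $\psi_-'$ equals its convolution with a suitable Schwartz function, so all its derivatives obey the decay bound in \eqref{eq:beurling}. Hence each fixed derivative of $g$ in $(\theta,z)$ has $L^2\{(1+y^2)dy\}$ norm at most $T^C$ times a fixed rapidly decreasing function of $(\theta,z)$. By Plancherel's theorem, $\int|\wh g|^2/\lambda\le T^C$.

\emph{Step 2: $L_Q(hg)-L_P(hg)$ is negligible, uniformly under \eqref{eq:close}.}
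For Theorem \ref{th:main}, Condition \ref{c4} gives $1/|\phi|\le n^{1/2-c}$ on the set \eqref{eq:band}, and \eqref{eq:cs} proves the claim.

For Theorem \ref{th:box}, sum $g$ over all sign changes of the coordinates of $\theta$ and all translations by $2\pi\mathbb Z^d$. By Poisson summation and \eqref{eq:band}, the sum is a polynomial in $x$,
\[
g^\circ(x,z,y)=\sum_{|j|\le(1-2\delta)T}k_j(z,y)\prod_{i=1}^d\mathsf T_{j_i}(x_i/r),
\]
where $\mathsf T_l$ is the Chebyshev polynomial. Each $k_j$ is a bounded multiple of $\int g\prod_i\cos(j_i\theta_i)\,d\theta$. Thus $\int|\wh k_j|^2/\lambda\le T^C$ and $\int|k_j(z,y)|dy\le CA_1(z-z_0)$ for large $n$. The absolute coefficients of $\mathsf T_l$ sum to at most $3^l$. By Lemma \ref{lem:poly}, $L_Q(h_0g^\circ)-L_P(h_0g^\circ)$ is negligible.

On $[-r,r]^d$, the integral $\int|g^\circ-g|dy$ is uniformly negligible, because the other images of $\theta$ stay away from $\theta_0$. It remains to control the part of $Q$ outside this cube. Let $J$ be the smallest even integer exceeding $(1-2\delta)T$, and put
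\[
H(x,z)=h_0(x)A_1(z-z_0)\sum_{i=1}^d\{1+\mathsf T_J(x_i)\}\ge0 .
\]
Then $E_PH\le2d$, so $E_QH\le2d+1$ for large $n$ by Lemma \ref{lem:poly}. Write $\varrho(u)=u+\sqrt{u^2-1}$. If $u=\max_i|x_i|>r$ and $|j|\le J$, then
\[
\prod_i|\mathsf T_{j_i}(x_i/r)|\le\varrho(u/r)^J\le r^{-J}\varrho(u)^J\le2r^{-J}\mathsf T_J(u).
\]
The contribution of such $x$ to $L_Q(h_0g^\circ)$ is therefore at most $T^Cr^{-J}E_QH$, which is negligible. This proves the claim.

\emph{Step 3: the sign of the score.}
Let $V_n=\{|\theta-\theta_0|\le T^{-3/5},\ |z-z_0|\le T^{-3/5}\}$. For large $n$, its $x$-values lie in $\cD\cap\cX$. Outside $V_n$ the weight $a$ is uniformly negligible. The choice of $z_0$ gives $\bar a\equiv\int_{V_n}ha\,dx\,dP_Z\ge T^{-C}$.

Uniformly on $V_n$, Taylor's theorem gives $t-m(x,z,\beta)=c_0/T+O(T^{-6/5})$. Put $f_0=f\{x_0,m(x_0,z_0,\beta)\mid z_0\}$. By \eqref{eq:model}, Condition \ref{c2}, \eqref{eq:beurling} and dominated convergence, uniformly for almost all $(x,z)\in V_n$,
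\begin{align*}
\int\{I(y<t)-\tau\}f\,dy&=\int_{m(x,z,\beta)}^tf\,dy=\{c_0+o(1)\}f_0/T,\\
\int[I(y<t)-\psi_-\{\omega(t-y)\}]f\,dy&=\{\pi+o(1)\}f_0/\omega .
\end{align*}
Hence $L_P(hg)=\bar af_0\{c_0-\pi/\omega_0+o(1)\}/T\ge T^{-C}$.

On the other hand, suppose that $Q\in\cP(b)$ and $m(\cdot,\cdot,b)\ge t$ throughout $V_n$. Then $\psi_-\{\omega(t-Y)\}\le I\{Y<m(X,Z,b)\}$ on $V_n$, so \eqref{eq:score} is bounded above by a negligible quantity. By Step 2, this is incompatible with \eqref{eq:close} for large $n$. Thus every $b\in B_n$ has $m(\cdot,\cdot,b)<t$ somewhere on $V_n$. The same argument with $\psi_+$ and $\ell-c_0/T$ gives the opposite bound. Since $B_n$ shrinks to $\beta$ and $m_\beta'$ is continuous, uniformly over $b\in B_n$,
\begin{equation}\label{eq:point}
|m_\beta'(x_0,z_0)\trans(b-\beta)|\le\{c_0+o(1)\}/T+o(|b-\beta|).
\end{equation}

\emph{Step 4: conclusion.}
By Condition \ref{c3}, finitely many admissible points $(x_0,z_0)$ have gradients $m_\beta'$ that form a basis. They show that the closed convex set $\cK$ is bounded and, by \eqref{eq:point}, that $T(B_n-\beta)$ is uniformly bounded. Any limit point $v$ of a sequence $T(b_n-\beta)$ with $b_n\in B_n$ satisfies $|m_\beta'(x_0,z_0)\trans v|\le c_0$. Let $c_0\downarrow\pi\nu_0$. For Theorem \ref{th:box}, where $\nu_0=\sum_j|\partial m/\partial x_j|(r^2-x_{0j}^2)^{1/2}$, also let $r\downarrow1$. The admissible points are dense in $\cS$, so $v\in\cK$. Together with \eqref{eq:Bn}, this proves \eqref{eq:outer}. \qed

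\subsection{Proof of Theorems \ref{th:main}(ii) and \ref{th:box}(ii)}\label{ap:lower}
Write $\chi^2(Q)$ for the chi-square divergence of the law of $(W,Z,Y)$ under $Q$ from its law under $P$.

\begin{lemma}\label{lem:test}
Suppose that $(W,Y)$ has a density given $Z$ under $P$. Let $E_n\subset\cB$, and suppose that each $b\in E_n$ has a law $Q\in\cP(b)$ with $\chi^2(Q)=o(1/n)$, uniformly in $b$. Then $\liminf_n\pr(E_n\subset\cC_n)\ge1-\alpha$, and every honest sequence satisfies $\liminf_n\inf_{b\in E_n}\pr(b\in\cC_n')\ge1-\alpha$. For the latter, honesty over laws with a positive, infinitely differentiable density of $Y$ given $(X,Z)$ suffices.
\end{lemma}
\begin{proof}
We have $\|\phi(G_Q-G_P)\|_\Lambda^2\le\chi^2(Q)$. Hence $\sup_{b\in E_n}\Delta_n(b)\le R_n+o(n^{-1/2})$, and Markov's inequality gives the first claim. The divergence between the two sample laws is $\{1+\chi^2(Q)\}^n-1\to0$. Their total variation distance therefore tends to zero, which gives the second claim.

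For the last claim, randomize on $\{Y=m(X,Z,b)\}$ to obtain a sign $\varsigma$ with $\varsigma\{Y-m(X,Z,b)\}\ge0$ and $Q(\varsigma=-1\mid X,Z)=\tau$ on $\{X\in\cD\}$. Put $\varsigma=1$ elsewhere. Replace $Y$ by $Y+t\varsigma V$, where $V$ is independent with a smooth density supported in $[1,2]$. Then, with probability $t$, replace the response by a normal variable, whose conditional $\tau$th quantile is $m(X,Z,b)$ when $X\in\cD$. The new law is in $\cP(b)$ and has a positive smooth conditional density. Translation is continuous in $L^1$, so its observed law tends to that of $Q$ in total variation as $t\downarrow0$. Choose $t$ to make this distance at most $n^{-2}$.
\end{proof}

By Lemma \ref{lem:test} and part (i), it suffices to construct $Q\in\cP(\beta+v/T)$ with $\chi^2(Q)=o(1/n)$, uniformly over $v\in(1-\eta)\cK$. We keep the law of $(X,Z)$, work conditionally on $Z=z$, and suppress $z$. All bounds are uniform in $z$ and $v$. Steps 1--4 prove Theorem \ref{th:main}(ii), and Step 5 adapts them to the box.

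Write $m(x)=m(x,z,\beta)$ and $q(x)=m(x,z,\beta+v/T)$. Under either form of Condition \ref{c5}, $\nabla q\to\nabla m$ uniformly on a fixed neighborhood of $\overline\cD$, and
\begin{equation}\label{eq:tube}
|q(x)-m(x)|\le\{1-\eta+o(1)\}\pi\|\nabla m(x)\|/T,\qquad x\in\cD .
\end{equation}
Fix a small $\rho\in(0,1/3)$ and put $\omega=(1+3\rho)T$. The constants in $O(\rho)$ terms below do not depend on $\rho$. Other constants may.

\emph{Step 1: construction.}
Let $S_0$ be the $2\pi$-periodic function equal to $\pi-t$ on $[0,2\pi)$. Its Fourier series is $2\sum_{l\ge1}\sin(lt)/l$. Take a Schwartz function $\kappa$ with $0\le\kappa\le\kappa(0)=1$ and Fourier transform supported in $[-1,1]$. Put
\[
S(s)=\omega^{-1}S_0(\omega s)\kappa(\rho\omega s).
\]
This function has the following properties.
\begin{itemize}
\item All jumps of $S$ are nonnegative, and $S(0\pm)=\pm\pi/\omega$.
\item Between jumps, $S'\ge-1-O(\rho)$, and $\omega|S(s)|+|S'(s)|\le C_M(1+\omega|s|)^{-M}$ for every $M$.
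\item The measures $dS$ and $S\,ds$ have absolute moments of every order, bounded in $n$. Their Fourier transforms vanish at frequencies smaller in modulus than $(1-\rho)\omega$, and $(1-\rho)\omega\ge(1+\rho)T$.
\end{itemize}

Consider the cubes $I_j=x_j+[-\rho,\rho]^d$, $x_j\in\rho\mathbb Z^d$, that meet $\cD$. Let $k_j\ge0$ be translates of one smooth function, supported in $I_j$, with $\sum_jk_j\le1$ everywhere and $\sum_jk_j=1$ on $\cD$. Put $\nu_j=\|\nabla m(x_j)\|$. From a finite $\rho$-net of the unit sphere of the dual norm, choose $e_j$ to maximize $e_j\trans\nabla m(x_j)$. Then $|e_j\trans\xi|\le\|\xi\|$ for all $\xi$. For large $n$ and $u$ in the doubled cube $x_j+[-2\rho,2\rho]^d$,
\begin{equation}\label{eq:dir}
e_j\trans\nabla q(u)=\{1+O(\rho)\}\nu_j=\{1+O(\rho)\}\|\nabla m(u)\|\ge c .
\end{equation}
Define the amplitude
\[
a_j(u)=(1-\eta/2)\,\nu_jk_j(u)f\{u,q(u)\}.
\]
By Condition \ref{c6}, $a_j+|\nabla a_j|\le Cf\{u,q(u)\}$. For fixed $x$, the values $s$ with $x+se_j\in I_j$ form an interval, on which $q(x+se_j)$ is strictly increasing. For these $s$ set
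\[
D_j(x,y)=a_j(x+se_j)S(s)\quad\text{at }y=q(x+se_j),
\]
and set $D_j(x,y)=0$ for all other $y$. The sum $D=\sum_jD_j$ converges in variation as a function of $y$, and $D(x,\pm\infty)=0$. Define
\[
Q(dx,dy)=dx\,\{f(x,y)\,dy+D(x,dy)\}.
\]
This has the same $X$-marginal as $P$.

\emph{Step 2: $Q$ is nonnegative.}
The jumps of $D(x,\cdot)$ are nonnegative. Between jumps, with $u=x+se_j$ and $q(u)=y$,
\[
\partial_yD_j(x,y)=\frac{a_j(u)S'(s)+e_j\trans\nabla a_j(u)\,S(s)}{e_j\trans\nabla q(u)} .
\]
Note that $f\{u,q(u)\}=f(u,y)$. Call a term near if $|s|\le\omega^{-1/2}$, and far otherwise. There are boundedly many near terms. For them, $f(u,y)=\{1+o(1)\}f(x,y)$ and $k_j(u)=k_j(x)+o(1)$. By \eqref{eq:dir}, their sum is at least
\[
-[(1-\eta/2)\{1+O(\rho)\}+o(1)]f(x,y).
\]
For a far term, Condition \ref{c6} gives
\begin{equation}\label{eq:far}
|D_j(x,y\pm)|+|\partial_yD_j(x,y)|\le C_Mf(x,y)(1+|s|)^N(\omega|s|)^{-M}.
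\end{equation}
Only $O(1+R^d)$ terms have $|s|\le R$. The far terms thus sum to a negligible multiple of $f(x,y)$. Hence $Q\ge0$ when $\rho$ is small and $n$ is large.

\emph{Step 3: $q$ is a conditional quantile.}
Let $x\in\cD$ and $y=q(x)$. If $x\in I_j$, the $j$th term has $s=0$. If $x\notin I_j$, then $q$ is strictly increasing along $e_j$ in the doubled cube, so the term is either absent or has $|s|\ge c\rho$. By \eqref{eq:dir} and \eqref{eq:far},
\[
D\{x,q(x)\pm\}=\pm[(1-\eta/2)\{1+O(\rho)\}+o(1)]\,\pi\|\nabla m(x)\|f\{x,q(x)\}/T .
\]
Let $f_X$ be the density of $X$. By \eqref{eq:model}, \eqref{eq:tube} and Condition \ref{c6}, for almost all $x\in\cD$,
\[
\Big|\int_{-\infty}^{q(x)}f\,dy-\tau f_X(x)\Big|=\Big|\int_{m(x)}^{q(x)}f\,dy\Big|\le\{1-\eta+o(1)\}\,\pi\|\nabla m(x)\|f\{x,q(x)\}/T .
\]
For small $\rho$ and large $n$, it follows that $Q\{Y<q(x)\mid x\}<\tau<Q\{Y\le q(x)\mid x\}$. Thus $Q\in\cP(\beta+v/T)$.

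\emph{Step 4: the change is undetectable.}
Substituting $u=x+se_j$ shows that $Q-P$ is the sum over $j$ of the images of $du\,\mu_{j,u}(ds)$ under $(u,s)\mapsto(u-se_j,q(u))$, where
\begin{equation}\label{eq:fiber}
\mu_{j,u}(ds)=a_j(u)\,dS(s)+e_j\trans\nabla a_j(u)\,S(s)\,ds .
\end{equation}
For fixed $u$ the response is fixed, and only $x$ varies. Let $f_U$ be the error density, and put $F_{j,u}(w)=\int f_U(w+se_j)\mu_{j,u}(ds)$. Its Fourier transform is the product of the transform of $f_U$ and that of $\mu_{j,u}$ at $-e_j\trans\xi$. The second factor vanishes when $\|\xi\|<(1+\rho)T$, and each of its derivatives is bounded by a constant times $f\{u,q(u)\}$. By Condition \ref{c4}, there is a $\delta>0$ such that each derivative of $\phi$ has absolute integral $O(n^{-1/2-\delta})$ over $\{\|\xi\|\ge(1+\rho)T\}$. Fourier inversion and integration by parts give
\[
|F_{j,u}(w)|\le C_Mn^{-1/2-\delta}f\{u,q(u)\}(1+|w|)^{-M}.
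\]
The difference between the two laws of $(W,Y)$ is the image of $\sum_jF_{j,u}(w-u)\,dw\,du$ under $y=q(u)$. By \eqref{eq:dir}, the image of Lebesgue measure on $I_j$ under $q$ has a bounded density. By Condition \ref{c6}, with $M>N+d$, the difference therefore has a density bounded in modulus by
\[
Cn^{-1/2-\delta}\sum_jf(x_j,y)(1+|w-x_j|)^{-M}\le Cn^{-1/2-\delta}f(w,y).
\]
Under $P$ the density of $(W,Y)$ is $\int f(w-u,y)f_U(u)du\ge cf(w,y)$, again by Condition \ref{c6}. Hence $\chi^2(Q)=O(n^{-1-2\delta})$, which proves Theorem \ref{th:main}(ii).

\emph{Step 5: the box.}
We use the following moment matching bound.

\begin{lemma}\label{lem:mom}
Let $U\sim N(0,\Sigma)$, $T=\log n/\log\log n$ and $J\ge(1+\delta)T$ for a fixed $\delta>0$. Suppose that $Q-P=\mu^{y,z}(dx)\,dy\,P_Z(dz)$, where the signed measures $\mu^{y,z}$ are supported in $[-1,1]^d$, have uniformly bounded variation, vanish for $|y|>C$, and annihilate all polynomials of total degree at most $J$. If $f\ge c$ on $[-1,1]^d\times[-C,C]\times\cZ$, then $\chi^2(Q)=o(1/n)$.
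\end{lemma}
\begin{proof}
For $|y|\le C$, the density of $(W,Y)$ given $Z$ under $P$ is at least $c\int_{[-1,1]^d}f_U(w-x)dx$. By Jensen's inequality this is at least a constant times $f_U(w)$. For $\mu=\mu^{y,z}$,
\[
\int\frac{(f_U*\mu)^2}{f_U}=\iint e^{x\trans\Sigma^{-1}x'}\mu(dx)\mu(dx')\le C\sum_{l>J}\frac{C^l}{l!}\le n^{-1-\delta+o(1)} .
\]
Integrate over $y$ and $z$.
\end{proof}

Use the coordinates $\theta_j=\arccos x_j$ and the norm $\|\xi\|=\sum_j|\xi_j|$. Then \eqref{eq:tube} holds with gradients in $\theta$. Let $f$ now denote the density of $(\theta,Y)$, which is the original density times $\prod_j\sin\theta_j$. There are finitely many cubes $I_j$, and for small $\rho$ their doubles lie in a compact subset of $(0,\pi)^d$.

Put $r(\theta)=\prod_j\sin^2\theta_j$. In Step 1, divide $a_j(u)$ by $r(u)$ and multiply $D_j(\theta,y)$ by $r(\theta)$. This defines $D(\theta,y)$ for all $\theta\in\R^d$. Let $Q-P$ be the image of $d\theta\,D(\theta,dy)$ under $x_j=\cos\theta_j$. Equivalently, for $\theta\in(0,\pi)^d$ we sum $D$ over all points having the same cosines as $\theta$.

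The near terms, including those with $s=0$, obey the same estimates as before, because $r(\theta)/r(u)=1+o(1)$. Every other term, including each term from another preimage, has $|s|>\omega^{-1/2}$. Such a term vanishes for $y$ outside a fixed compact set, and it and its $y$-derivative are bounded by
\[
C_Mr(\theta)(\omega|s|)^{-M}\le C_Mf(\theta,y)(\omega|s|)^{-M}.
\]
There are still $O(1+R^d)$ terms with $|s|\le R$. This bound replaces \eqref{eq:far}. The other uses of Condition \ref{c6} in Steps 1--3 are local and follow from the assumed smoothness and positivity of $f$. Hence $Q\in\cP(\beta+v/T)$.

In \eqref{eq:fiber}, the measure $\mu_{j,u}$ is now multiplied by $r(u-se_j)$. Let $J=\lceil(1+\rho/2)T\rceil$. If $p$ has total degree at most $J$, then $r(\theta)p(\cos\theta_1,\dots,\cos\theta_d)$ is a trigonometric polynomial with frequencies $\|\xi\|\le J+2d<(1+\rho)T$. Its restriction to $\theta=u-se_j$ is thus annihilated by $dS$ and $S\,ds$. Finally, disintegrate Lebesgue measure on each $I_j$ along $y=q(u)$; its image has a bounded, compactly supported density. This puts $Q-P$ in the form required by Lemma \ref{lem:mom}, and proves Theorem \ref{th:box}(ii). \qed

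\subsection{Proof of Theorem \ref{th:unknown}}\label{ap:unknown}
Let $R_n'=\|\wh\phi-\phi\|_\Lambda$. Then $E(R_n')^2\le1/n$, so $E(R_n+R_n')^2\le4/n$. Since $|G_Q|\le1$, replacing $\phi$ by $\wh\phi$ changes $\Delta_n(b)$ by at most $R_n'$, for all $b$. Markov's inequality gives the coverage and the first claim of Lemma \ref{lem:test}. Relation \eqref{eq:Bn} also continues to hold. The proofs use no other property of $\cC_n$ or $\wh\beta$.

For normal errors, the differences $W_{i1}-W_{i2}$ are independent of $(W_i,Z_i,Y_i)$, and their law is the same under $P$ and $Q$. Observing them leaves $\chi^2(Q)$ unchanged, so \eqref{eq:lower} persists. \qed

\subsection{Proof of Propositions \ref{pr:normal} and \ref{pr:edge}}\label{ap:ex}
\emph{Proposition \ref{pr:normal}.}
Choose $s'\in(|v|/\pi,s)$, and put $h=2\pi s'/\sqrt{\log n}$ and $t=v/\sqrt{\log n}$. Under $Q$, let $\epsilon$ be independent of $X$ and supported on $t+h\mathbb Z$, with weights proportional to its original density $f_\epsilon$. By the midpoint rule, $Q(\epsilon<t)$ and $Q(\epsilon\le t)$ equal $\tau+f_\epsilon(0)(t\mp h/2)+O(h^2)$. Since $|t|/h$ is a constant below $1/2$, $t$ is a $\tau$th quantile for large $n$. By Bayes' formula, the likelihood ratio of the observed laws is
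\[
\frac{h\sum_jf_{\epsilon\mid W,Y}(t+jh)}{h\sum_jf_\epsilon(t+jh)} .
\]
Both densities are normal with variance at least $s^2$. By Poisson summation, the numerator and denominator are uniformly $1+O\{\exp(-2\pi^2s^2/h^2)\}=1+o(n^{-1/2})$. Apply Lemma \ref{lem:test}. \qed

\medskip
\emph{Proposition \ref{pr:edge}, upper bound.}
Take $[l,u]=[-1,1]$, write $m_b(x)=m(x,b)$, and put $x=\cos\theta$ on this interval. Suppose that, along a subsequence, there are $b\in B_n$ with $\delta\equiv|b-\beta|$ satisfying $\delta T^2\to\infty$. Appendix \ref{ap:cover} gives $\delta\to0$. At one endpoint, say $x=1$, we have $|m_b-m_\beta|\ge\delta$. Put $x_0=1-\delta=\cos t$, so that $t$ has order $\sqrt\delta$. Let $y_0$ be the midpoint of $m_b(x_0)$ and $m_\beta(x_0)$.

For $|y-y_0|\le\delta/16$, consider $R(x,y)=\{y-m_b(x)\}\{y-m_\beta(x)\}$. For a small constant $c_1$, we have $R\le-\delta^2/64$ when $|\theta-t|\le c_1t$. For all other $\theta\in[0,\pi]$, the bound $|R|\le C(\delta+|x-x_0|)^2$ gives $|R|\sin\theta\le C|\theta-t|^5$.

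Let $M=\lfloor T/10\rfloor$, and define a polynomial $p$ of degree at most $2M$ by
\[
p(\cos\theta)=F(\theta-t)+F(\theta+t),\qquad F(\theta)=\Big\{\frac{\sin(M\theta/2)}{M\sin(\theta/2)}\Big\}^4 .
\]
For $\theta\in[0,\pi]$, we have $0\le p\le\min\{2,C(M|\theta-t|)^{-4}\}$, and $p\ge c$ if $|\theta-t|\le1/M$. Take
\[
g(x,y)=h_0(x)p(x)^2\{y-m_b(x)\}I(|y-y_0|\le\delta/16).
\]
By \eqref{eq:model}, $L_Q(g)\ge0$ for all $Q\in\cP(b)$. Under $P$, $\int\{I(y'\le y)-\tau\}f(x,y')dy'$ equals $y-m_\beta(x)$ times a factor lying between two positive constants. As $Mt\to\infty$,
\[
L_P(g)\le\delta\,(-ct^5/M+CM^{-8}t^{-2})\le-T^{-C}.
\]
Since $p$ is bounded on $[-1,1]$, its Chebyshev expansion shows that its absolute coefficients sum to at most $C^T$. Thus $g$ is a sum of two functions covered by Lemma \ref{lem:poly}, with degree at most $T/2$. That lemma makes $L_Q(g)-L_P(g)$ negligible, a contradiction. Now use \eqref{eq:Bn}.

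\medskip
\emph{Proposition \ref{pr:edge}, lower bound.}
Let $J=\lceil2T\rceil$. For $u=\cos t\in[-1,1]$, define
\[
g_u(x)=k(u)\frac{\mathsf P_{J+1}(x)}{\mathsf P_{J+1}(u)}+\{1-k(u)\}\frac{\sum_{j=J+2}^{5J+5}\sin(j\theta)\sin(jt)}{\sum_{j=J+2}^{5J+5}\sin^2(jt)} .
\]
Here $\mathsf P_{J+1}$ is the Legendre polynomial. The cutoff $k$ equals one if $1-|u|\le(J+1)^{-2}/4$, equals zero if $1-|u|\ge(J+1)^{-2}/2$, and is linear in between. A term with weight zero is omitted.

Where $k>0$, Markov's polynomial inequality gives $|\mathsf P_{J+1}(u)|\ge1/2$. Where $k<1$, we have $\sin t\ge1/(2J+2)$, so the second denominator is at least $2(J+1)-1/(2\sin t)\ge J+1$. Hence $g_u(u)=1$, $|g_u|\le C$, and $u\mapsto g_u(x)$ is Lipschitz with constant $CJ^2$. Moreover, $g_u$ is orthogonal in $L^2[-1,1]$ to every polynomial $p$ of degree at most $J$. For the second term, this holds because $p(\cos\theta)\sin\theta$ is a sine polynomial of degree at most $J+1$.

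Let $|b-\beta|\le cT^{-2}$, and put $a(u)=-\int_{m_\beta(u)}^{m_b(u)}f(u,y)dy$. Then $|a|+|a'|\le C|b-\beta|$. For $|x|\le1$ and $y=m_b(u)$, set $D(x,y)=a(u)g_u(x)$ if $|u|\le1$. Continue $D$ linearly in $u$ to zero at $|u|=2$, and by zero beyond. Then $|\partial_yD|\le C|b-\beta|J^2$, so $f+\partial_yD$ is a probability density when $c$ is small. It has the same $X$-marginal as $f$. Since $D\{x,m_b(x)\}=a(x)$, its conditional $\tau$th quantile is $m_b$. For almost every $y$, $\partial_yD(\cdot,y)$ annihilates the polynomials of degree at most $J$. Lemmas \ref{lem:mom} and \ref{lem:test} complete the proof. \qed

\end{document}
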